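\documentclass[reqno,12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}

\theoremstyle{plain}
\newtheorem{lema}{Lemma}
\newtheorem{teor}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
{\bf\large Kernel density estimation at a parametric rate\\
with arbitrary random bandwidths}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\small {\sc Abstract.} We determine when a kernel density estimator
can converge at the parametric rate, in every dimension, for every
$L_p$ loss, and with a bandwidth matrix that may depend on both the
sample and the unknown density. The kernel must be a superkernel, the
density $f$ must be band-limited and, if $p<2$, $f^{p/2}$ must be
integrable. Necessity is proved with no assumption on the density or
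on the integrable kernel. More generally, for $p=2$, and for all
finite $p$ if the kernel is mildly regular, random bandwidths never
improve the order of the best deterministic risk. We also give a
selector that attains the parametric rate without knowledge of $f$.
For the usual superkernels it comes within any factor
$1+\varepsilon$ of the optimal $L_2$ constant, and on the line we show
that the factor $1$ is impossible.}
\end{quote}

\noindent{\em AMS Subject Class.}: {\em Primary\/} 62G07. {\em
Secondary\/} 62G20.

\section{Introduction}

Let $X_1,X_2,\dots$ be independent with density $f$ on $\R^d$, and let
$K$ be a kernel, that is, a real integrable function with $\int K=1$.
For an invertible $d\times d$ matrix $H$, put $V(H)=1/|\det H|$ and
$K_H(x)=V(H)K(H^{-1}x)$. The kernel estimator with bandwidth $H$ is
$$f_{n,K,H}(x)=\frac1n\sum_{i=1}^nK_H(x-X_i).$$
For $1\le p\le\infty$ we consider
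$$\Phi_p(n,f,K)=\inf_HE\|f_{n,K,H}-f\|_p^2,\qquad
\Lambda_p(n,f,K)=\inf_H\|f_{n,K,H}-f\|_p^2.$$
Thus $\Phi_2$ is the smallest mean integrated squared error (MISE) of a
deterministic bandwidth. The random variable $\Lambda_p$ is a lower
bound for the loss of every bandwidth selector, even one that knows
$f$, and $E\Lambda_p\le\Phi_p$.

The MISE of a kernel estimator is at least of order $n^{-1}$ (Watson
and Leadbetter, 1963). Davis (1977) found the densities on the line
that permit this rate, and Chac\'on, Montanero and Nogales (2007) found
the kernels; see Theorem 1. On $\R^d$, estimators with the parametric
rate were studied by Ibragimov and Khasminskii (1982) and by Politis
and Romano (1999). For the $L_1$ error on the line, the corresponding
conditions, including $\int\sqrt f<\infty$, go back to Devroye and
Gy\"orfi (1985) and Devroye (1988, 1992).

The necessary conditions in these works concern deterministic
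bandwidths. They say nothing about a bandwidth computed from the data,
for which the bias might cancel the stochastic error. Stone (1984) and
Marron and H\"ardle (1986) showed that integrated squared error and
MISE are asymptotically equivalent uniformly in the bandwidth, but for
bounded densities and compactly supported H\"older kernels, a class
that contains no superkernel.

Our main result, Theorem 2, characterizes the parametric rate for
arbitrary random bandwidth matrices, all $d$ and all
$1\le p\le\infty$. Theorem 3 compares random and deterministic
bandwidths at every other rate. We then find the best rate of a given
kernel and the optimal constant (Theorem 4), and decide how closely a
selector can approach that constant (Theorems 5 and 6).

\section{Main results}

Write $\varphi_g(t)=\int e^{it\cdot x}g(x)dx$ and $R(g)=\int g^2$. A
kernel is a \emph{superkernel} if $\varphi_K=1$ near the origin, and a
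density is \emph{band-limited} if $\varphi_f$ has compact support. A
sequence is of exact order $n^{-1}$ if its product with $n$ eventually
lies between two positive constants. For $d=1$, let $[0,S_K]$ be the
largest interval starting at $0$ on which $\varphi_K=1$, and let
$T_K=\max\{t:\varphi_K(t)=1\}$ and
$D_f=\sup\{t:\varphi_f(t)\ne0\}$. Our starting point is the following
result, which we shall not use in the proofs.

\begin{teor}[Chac\'on, Montanero and Nogales, 2007]
Let $d=1$ and $f\in L_2$. Let $K$ be bounded and continuous at $0$,
with $R(K)<2K(0)$ and $S_K=T_K$. The minimum of the MISE over $h>0$ is
of exact order $n^{-1}$ if and only if $S_K>0$ and $D_f<\infty$.
\end{teor}

To obtain the rate in $L_p$, the kernel needs some integrability. With
$Q=[0,1)^d$, the condition is
\begin{equation}\tag{$A_p$}
\begin{cases}
\sum_{j\in\Z^d}\|KI_{j+Q}\|_2^p<\infty&\text{if }1\le p<2,\\
K\in L_p&\text{if }2\le p<\infty,\\
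\varphi_K\in L_1&\text{if }p=\infty.
\end{cases}
\end{equation}

\begin{teor}
Let $1\le p\le\infty$, let $f$ be any density on $\R^d$ and let $K$ be
a kernel satisfying $(A_p)$. Then the three conditions below are
equivalent.
\begin{enumerate}
\item[i)] $K$ is a superkernel, $f$ is band-limited and, if $p<2$,
$\int f^{p/2}<\infty$.
\item[ii)] $\Phi_p(n,f,K)$ is of exact order $n^{-1}$.
\item[iii)] $n\Lambda_p(n,f,K)$ does not tend to infinity in
probability.
\end{enumerate}
The implications ii)$\Rightarrow$iii)$\Rightarrow$i) hold for every
kernel. If $p<\infty$, then ii) fails for every kernel that does not
satisfy $(A_p)$.
\end{teor}

So, when i) fails, no choice of the bandwidth gives the parametric
rate, not even along a subsequence and with a small fixed probability.
For finite $p$ the theorem also describes, with no side condition, all
the pairs $(f,K)$ that satisfy ii).

\begin{rem}
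For $d=1$, $p=2$ and deterministic bandwidths, it is easy to remove the
hypothesis $S_K=T_K$ from Theorem 1. The substance of Theorem 2 is
iii)$\Rightarrow$i), where there is no bias--variance decomposition and
no entropy bound for the family $\{K_H\}$. We look only at frequencies
where $|\varphi_K|$ is close to $1/2$. There, nearby bandwidths act
almost as multiplication by one fixed number, which leaves the bias too
little freedom to follow the noise.
\end{rem}

The same idea works at all rates. Let $\|A\|$ be the operator norm of a
matrix. Call $K$ \emph{regular} if $\sum_j\sup_{j+Q}|K|<\infty$ and
$\|K_A-K\|_1=O(\|A-I\|^a)$ as $A\to I$, for some $a>0$. The uniform,
Epanechnikov, Gaussian and trapezoidal kernels, and their products, are
regular.

\begin{teor}
Let $1\le p<\infty$. Suppose that $K$ is regular, or that $p=2$ and
$K\in L_2$. There is a constant $C$, depending only on $K$ and $p$,
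such that for every density $f\in L_p$
$$\Phi_p(n,f,K)\le C\Lambda_p(n,f,K)+O_P(n^{-1}).$$
In particular, if condition i) of Theorem 2 fails, then
$\Lambda_p\ge\Phi_p/(2C)$ with probability tending to one.
\end{teor}

Our proof of Theorem 3 does not cover $p=\infty$. For $p=2$, the
deterministic risk can be described by elementary means. Let
$\mathcal Z=\{H:K_H*f=f\}$ be the set of zero-bias bandwidths and, with
$\inf\varnothing=\infty$, put
\begin{align*}
\alpha(f,K)&=R(K)\inf_{H\in\mathcal Z}V(H)-R(f),\\
\Psi(n,K)&=\inf_H\Big\{\frac{V(H)}n+
\int_{|t|\le1}|1-\varphi_K(H^Tt)|^2dt\Big\}.
\end{align*}

\begin{teor}
Suppose that the kernel $K$ and the density $f$ belong to $L_2$. Then:
\begin{enumerate}
\item[i)] $n\Phi_2(n,f,K)\to\alpha(f,K)\in(0,\infty]$.
\item[ii)] $\liminf_n\Phi_2(n,f,K)/\Psi(n,K)>0$, and this ratio is
bounded if $f$ is band-limited.
\end{enumerate}
\end{teor}

\begin{rem}
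By Theorems 3 and 4, if $K$ is not a superkernel, then $\Psi(n,K)$ is
the best $L_2$ rate that $K$ can reach at any density and with any
random bandwidth. For $d=1$ and $S_K=T_K$, part i) also follows from
the limit $S_K/D_f$ of the optimal bandwidth, due to Chac\'on,
Montanero, Nogales and P\'erez (2007).
\end{rem}

It remains to choose the bandwidth from the data. Like Chiu (1991) and
Politis (2003), we threshold the empirical characteristic function
$\varphi_m(t)=m^{-1}\sum_{j\le m}e^{it\cdot X_j}$. Let $K$ be a
superkernel, let $U$ be a compact convex neighborhood of $0$ on which
$\varphi_K=1$, and fix $\lambda\in(0,1)$. With
$m=\lfloor n^{1/3}\rfloor$, set
$$\widehat\Sigma=\{t\in m^{-1}\Z^d:\ |t|\le m,\
|\varphi_m(t)|>m^{-1/4}\}.$$
Let $\widetilde H$ maximize $|\det H|$ subject to $\|H\|\le m$ and
$H^T\widehat\Sigma\subset U$, one maximizer being fixed for each of the
finitely many values of $\widehat\Sigma$. Our selector is
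$\widehat H_n=\lambda\widetilde H$. It depends on neither $f$ nor $p$.

\begin{teor}
If $(A_p)$ and condition i) of Theorem 2 hold, then
$E\|f_{n,K,\widehat H_n}-f\|_p^2=O(n^{-1})$. If $K\in L_2$ and
$U=\{\varphi_K=1\}$, then for every band-limited $f$
$$\limsup_n\frac{nE\|f_{n,K,\widehat H_n}-f\|_2^2}{\alpha(f,K)}
\le1+\frac{(\lambda^{-d}-1)R(K)}{R(K)-(2\pi)^{-d}|U|},$$
where $|U|$ is the volume of $U$.
\end{teor}

No condition is imposed on the zeros of $\varphi_f$, and the bound
tends to $1$ as $\lambda\to1$. Our last result shows that the value $1$
cannot be reached. It also shows that the natural rule
$S_K/\widehat D_n$ loses the parametric rate itself if
$\widehat D_n$ is consistent for $D_f$ at all band-limited densities.

\begin{teor}
Let $d=1$ and let $K\in L_2$ be a symmetric superkernel with
$\varphi_K$ nonincreasing on $[0,\infty)$. Let $\widehat h_n>0$ be any
measurable functions of $X_1,\dots,X_n$, and put
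$r_n(f)=nE_f\|f_{n,K,\widehat h_n}-f\|_2^2$.
\begin{enumerate}
\item[i)] If $\widehat h_n\to S_K/D_f$ in probability for every
band-limited $f$, then $\limsup_nr_n(f)=\infty$ for some band-limited
$f$.
\item[ii)] In all cases, $\limsup_nr_n(f)>\alpha(f,K)$ for some
band-limited $f$.
\end{enumerate}
\end{teor}

\begin{rem}
The mechanism is that of Hodges' superefficient estimator; compare Yang
(2005) for model selection. Here a category argument makes the failure
occur at a fixed density. Theorem 6 concerns bandwidth choice for a
given kernel. For $L_2$ adaptation by blockwise shrinkage of the
empirical characteristic function, see Efromovich (2008).
\end{rem}

\section{Three illustrations}

First take the Fej\'er--de la Vall\'ee Poussin density and the
trapezoidal kernel,
$$f(x)=\frac{1-\cos x}{\pi x^2},\qquad
K(x)=\frac{\cos x-\cos2x}{\pi x^2}.$$
Here $D_f=S_K=1$, $R(f)=1/(3\pi)$ and $R(K)=4/(3\pi)$, so
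$n\Phi_2\to1/\pi$. Condition $(A_p)$ holds for all $p$, while
$\int f^{p/2}$ is finite only for $p>1$. The parametric rate therefore
holds for $1<p\le\infty$. In $L_1$, no kernel and no random bandwidth
attain it for this density.

Next replace $f$ by $f(x)(1+\cos10x)$ and $K$ by $K(x)(1+2\cos10x)$.
The support of $\varphi_f$ and the set $\{\varphi_K=1\}$ both become
$[-11,-9]\cup[-1,1]\cup[9,11]$, so $S_K<T_K$. The positive zero-bias
bandwidths form the set $(0,1/11]\cup\{1\}$. Theorem 4 gives
$n\Phi_2\to7/(2\pi)$, whereas the bandwidth $S_K/D_f=1/11$ has
constant $87/(2\pi)$.

Finally, let $d=1$ and let $\varphi_K$ be even, smooth, compactly
supported and equal to $1-\exp(-|t|^{-b})$ near $0$, where $b>0$. This
kernel has infinite order. For small $h>0$ the integral in $\Psi$ lies
between $\exp(-2(2/h)^b)$ and $2\exp(-2h^{-b})$, and for the other $h>0$
it is bounded away from $0$. Hence the best $L_2$ rate of this kernel,
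over all densities and all random bandwidths, is $(\log n)^{1/b}/n$.

\section{Proofs}

Let $P$ be the law of $X_1$, $P_n$ the empirical measure and
$\nu_n=P_n-P$. For a random variable $Y$, write $[Y]=(EY^2)^{1/2}$. The
notation $W_H$ applies to any function $W$, so that $(W_A)_G=W_{GA}$,
and a scalar subscript stands for that multiple of $I$. Recall that
$H\mapsto W_H$ is continuous in $L_p$ if $W\in L_p$ and $p<\infty$. In
particular the loss is lower semicontinuous in $H$ and the sample
jointly, so its infima over $\sigma$-compact sets of matrices are
measurable. Positive constants $c,C$ depend only on $K$ and $p$, while
$c_f,C_f$ and the $O_P$ terms may also depend on $f$.

To treat all losses at once we use the norm
$$\|g\|_*=\sup_x\int_{x+Q}|g|,$$
which satisfies $\|g\|_*\le\|g\|_p$ for all $1\le p\le\infty$. In
Lemmas 2--4 the norm $\|\cdot\|$ of a function is either $\|\cdot\|_p$,
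with $p<\infty$ and $f\in L_p$, or $\|\cdot\|_*$, in which case we set
$p=1$. In both cases $\|W*g\|\le\|W\|_1\|g\|$. We write
$e_n(H)=\|f_{n,K,H}-f\|$, and $q$ is the exponent conjugate to $p$.

Symmetrization and Khintchine's inequality (Ledoux and Talagrand, 1991,
Lemmas 6.3 and 4.1), together with Minkowski's integral inequality,
give for integrable $W$
\begin{align}
c\big[\|(|W|^2*P_n)^{1/2}\|\big]&\le
\sqrt n\,\big[\|W*\nu_n\|\big]+\|W*f\|,\label{low}\\
\sqrt n\,\big[\|W*\nu_n\|_p\big]&\le
C\big[\|(|W|^2*P_n)^{1/2}\|_p\big],\label{up}
\end{align}
where infinite values are allowed. We begin by discarding extreme
bandwidths.

\begin{lema}
There are $M,c_0>0$, depending on $f$ and $K$, such that
$\|f_{n,K,H}-f\|_*\ge c_0$ for every sample and every $H$ outside
$$\mathcal H_n=\{H:\|H\|\le M,\ V(H)\le Mn\}.$$
\end{lema}

\begin{proof}
Let $\gamma(x)=e^{-|x|^2/2}$ and let $\xi$ be a standard normal vector.
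Then $|\int\gamma f_{n,K,H}|\le E|\varphi_K(H^T\xi)|$, which tends to
$0$ as $\|H\|\to\infty$ by the Riemann--Lebesgue lemma. Since
$\int\gamma f>0$ and $|\int\gamma g|\le C\|g\|_*$, this settles the
case of large $\|H\|$.

Now take a ball $\mathcal B$ with $\int_{\mathcal B}f\ge3/4$ and
$\int_{\mathcal B^c}|K|\le1/4$, and let
$S=\bigcup_{i\le n}(X_i+H\mathcal B)$. If $V(H)>Mn$ then
$|S|\le|\mathcal B|/M$, so $\int_Sf\le1/4$ when $M$ is large. As
$\int_{S^c}|f_{n,K,H}|\le1/4$, we get
$\int_{\mathcal B\setminus S}|f_{n,K,H}-f|\ge1/4$.
\end{proof}

Let $\bar f_{n,H}$ be the histogram estimator with cells $H(j+Q)$,
$j\in\Z^d$, and let $\bar f_H$ be its expectation. We measure the size
of the stochastic error by
$$s_n(H)=\sqrt{V(H)/n}\,\big[\|\bar f_{n,H}^{1/2}\|\big].$$
For the $L_2$ norm this equals $\sqrt{V(H)/n}$. We also put
$$|W|_p=\Big(\sum_j\|WI_{j+Q}\|_{\max(p,2)}^{\min(p,2)}
\Big)^{1/\min(p,2)}.$$

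\begin{lema}
Write $V=V(H)$.
\begin{enumerate}
\item[i)] If $\|H\|\le M$ and $V\le2Mn$, then
$c_f\sqrt{V/n}\le s_n(H)\le C_f$.
\item[ii)] For the $L_p$ norm with $p<2$ and any fixed $H$,
$$\sqrt n\,s_n(H)\le\sqrt V\|\bar f_H^{1/2}\|_p,\qquad
\liminf_n\sqrt n\,s_n(H)\ge\sqrt V\|f^{1/2}\|_p.$$
\item[iii)] For the $L_p$ norm, any $H$ and any integrable $W$,
$[\|W_H*\nu_n\|_p]\le C|W|_p\,s_n(H)$.
\end{enumerate}
\end{lema}

\begin{proof}
We have $\bar f_{n,H}(x)=VN(x)/n$, where $N(x)$ is binomial with mean
$\mu=n\bar f_H(x)/V$. By H\"older's inequality,
$E\sqrt N\ge\mu^{3/2}(EN^2)^{-1/2}\ge\mu/\sqrt{1+\mu}$, that is,
\begin{equation}\label{hist}
E\bar f_{n,H}^{1/2}\ge\bar f_H\big/\sqrt{V/n+\bar f_H}.
\end{equation}
Take a bounded set $S$ of positive measure on which $f\ge\kappa>0$, and
let $\theta\le1$ be the cellwise average of $I_S$. Under the conditions
of i), the right side of \eqref{hist} is at least
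$\kappa\theta/\sqrt{2M+\kappa}$. The function $\theta$ has integral
$|S|$ and is supported in a ball that does not depend on $H$. This
gives the lower bound in i).

For the upper bound, note that $s_n(H)\le[\|g\|_p]$ with
$g=V\sqrt N/n\le\bar f_{n,H}$. If $p\le2$, then
$\|g\|_p\le\|g\|_1+\|g\|_2\le1+\sqrt{2M}$. If $p>2$, the binomial
moment bound $EN^p\le C(\mu+\mu^p)$ gives
$E\|g\|_p^p\le C\{(2M)^{p-1}+\|f\|_p^p\}$.

The first bound in ii) is Minkowski's integral inequality with exponent
$2/p$. The second follows from \eqref{hist}, Fatou's lemma and Jensen's
inequality $\int\bar f_H^{p/2}\ge\int f^{p/2}$.

By \eqref{up} and a change of variables, iii) reduces to
\begin{equation}\label{sq}
\int\Big(\sum_i|W(x-x_i)|^2\Big)^{p/2}dx\le C|W|_p^p\sum_kN_k^{p/2},
\end{equation}
where $x_1,\dots,x_n$ are arbitrary and $N_k$ of them lie in $k+Q$.
Suppose first that $W$ vanishes outside one cube $j+Q$. The terms with
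$x_i\in k+Q$ add up to a function supported in $j+k+[0,2]^d$. Its power
$p/2$ has integral at most $CN_k^{p/2}\|W\|^p_{\max(p,2)}$, by
Minkowski's inequality if $p\ge2$ and by H\"older's if $p<2$. These
supports have bounded overlap, so \eqref{sq} holds. For general $W$,
sum over $j$, using the triangle inequality in $L_{p/2}$ if $p\ge2$ and
the subadditivity of $u\mapsto u^{p/2}$ if $p<2$.
\end{proof}

Next we discretize the bandwidths. Fix $\delta\in(0,1/2)$, to be chosen
depending only on $K$. The layer
$\{\|H\|\le M,\ 2^{k-1}<V(H)\le2^k\}$, $k\in\Z$, is empty unless
$2^k\ge M^{-d}$, and on it $\|H^{-1}\|\le M^{d-1}2^k$. Take a maximal
$\delta M^{1-d}2^{-k}$-separated subset of each layer; it has at most
$C_f2^{kd^2}$ elements. Let $\mathcal N$ be the union of these subsets,
and $\mathcal N_n=\{G\in\mathcal N:V(G)\le2Mn\}$. Every
$H\in\mathcal H_n$ can then be written as
\begin{equation}\label{net}
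H=GA,\qquad G\in\mathcal N_n,\quad\|A-I\|\le\delta,\quad
1/2\le V(G)/V(H)\le2.
\end{equation}
Put $B_G=V(G)^{1-1/p}$, so that $\|W_G\|_p=B_G\|W\|_p$.

\begin{lema}
For each $n$ and $G\in\mathcal N_n$ let $Z_G=\sup_gP_ng\ge0$, where $g$
ranges over a countable class of real functions, depending on $G$, with
\begin{equation}\label{tame}
\sup_g\|g\|_\infty\le C_fB_G,\qquad\sup_gP|g|\le C_f,\qquad
E\sup_g|\nu_ng|\le C_f.
\end{equation}
Then for every $\eta>0$, with an $O_P$ term not depending on $G$,
$$|Z_G-EZ_G|+|Z_G-[Z_G]|\le\eta s_n(G)+O_P(n^{-1/2}).$$
\end{lema}

\begin{proof}
We use Theorem 1.4 of Talagrand (1996), in which the functions need not
be centered. It implies that if $|g|\le b$ throughout a countable class
and $E\sup_g\sum_ig(X_i)^2\le v$, then $S=\sup_g\sum_ig(X_i)$ satisfies
$\Pr(|S-ES|\ge t)\le C\exp\{-ct^2/(v+bt)\}$.

By symmetrization and the contraction principle (Ledoux and Talagrand,
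1991, Theorem 4.12),
$$E\sup_gP_n|g|\le C\sup_gP|g|+CE\sup_g|\nu_ng|\le C_f.$$
We may therefore take $b=C_fB_G$ and $v=C_fnB_G$, which gives
\begin{equation}\label{tail}
\Pr(|Z_G-EZ_G|\ge u)\le
C\exp\Big\{-\frac{c_fnu^2}{B_G(1+u)}\Big\}.
\end{equation}
Let $0<\eta\le1$ and $0\le y\le\sqrt n$. The numbers
$u_G=(\eta\sqrt{V(G)}+y)/\sqrt n$ are bounded by $\sqrt{2M}+1$. So the
probability that $|Z_G-EZ_G|\ge u_G$ for some $G\in\mathcal N_n$ is at
most
$$C\sum_{G\in\mathcal N}\exp\{-c_f\eta^2V(G)^{1/p}\}
\exp\{-c_fy^2/B_G\}.$$
The series converges for $y=0$, by the bound on the size of the layers,
and so it tends to $0$ as $y\to\infty$. Hence
$|Z_G-EZ_G|\le\eta\sqrt{V(G)/n}+O_P(n^{-1/2})$ uniformly in $G$.

Since $B_G\le C_fn$, integrating \eqref{tail} gives
$$0\le[Z_G]-EZ_G\le(\Var Z_G)^{1/2}\le C_f\sqrt{B_G/n}.$$
This is at most $\eta\sqrt{V(G)/n}+O(n^{-1/2})$ uniformly in $G$,
because $B_G/V(G)\to0$ as $V(G)\to\infty$. As $\eta$ is arbitrary,
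Lemma 2 i) completes the proof.
\end{proof}

Fix a Schwartz function $w$ such that $\varphi_w$ is even, takes values
in $[0,1]$, equals $1$ for $|t|\le1$ and vanishes for $|t|\ge2$. Then
$w$ is real and even, $w(0)>0$, and $w_\ell*w_{2\ell}=w_{2\ell}$ for
$\ell>0$. The next lemma is the key step. Its first paragraph is the
localization device from the classical proof of Wiener's lemma.

\begin{lema}
Let $K$ be any kernel and let $\delta$ be small enough. Then, uniformly
in $H=GA\in\mathcal H_n$ as in \eqref{net},
$$s_n(G)\le C[e_n(H)]\qquad\text{and}\qquad
s_n(G)\le Ce_n(H)+O_P(n^{-1/2}).$$
\end{lema}

\begin{proof}
Since $\varphi_K$ is continuous, equals $1$ at $0$ and vanishes at
infinity, there is $t_0$ such that $z=\varphi_K(t_0)$ has modulus
$1/2$. Put $\chi(x)=e^{-it_0\cdot x}w_\ell(x)$ and
$\psi(x)=e^{-it_0\cdot x}w_{2\ell}(x)$, so that $\chi*\psi=\psi$. We
have
$$\|K*\chi-z\chi\|_1\le\int|K(y)|\,\|w(\cdot-y/\ell)-w\|_1dy
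\longrightarrow0\qquad(\ell\to\infty).$$
Fix $\ell$ so large that this is at most $1/24$ and that $\psi$ has no
zero in $[-1,1]^d$. For small $\delta$ and $\|A-I\|\le\delta$, the
function $r=K_A*\chi-z\chi$ satisfies $\|r\|_1\le1/12$, and
$K_A*\psi=z\psi+r*\psi$.

Let $F=\psi_G*f$ and $Z_G=\|z\psi_G*P_n-F\|$; neither depends on $A$.
By Jensen's inequality $|z-1|\,\|F\|\le[Z_G]$, and therefore
\begin{equation}\label{FY}
\|F\|\le2[Z_G],\qquad\|\psi_G*P_n\|\le2Z_G+4[Z_G].
\end{equation}
From the identity
$$\psi_G*(f_{n,K,H}-f)=z\psi_G*P_n-F+r_G*\psi_G*P_n$$
we now obtain, for every sample,
\begin{equation}\label{path}
\|\psi\|_1e_n(H)\ge\tfrac56Z_G-\tfrac13[Z_G].
\end{equation}
Since $|\psi|\ge c$ on $[-1,1]^d$, we have
$|\psi_G|^2*P_n\ge cV(G)\bar f_{n,G}$. Thus \eqref{low} and \eqref{FY}
give $s_n(G)\le C[Z_G]$. Also, \eqref{path} implies
$[Z_G]\le2\|\psi\|_1[e_n(H)]$. This proves the first claim.

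By duality, $Z_G=\sup_uP_ng_u$, where
$$g_u(x)=\operatorname{Re}\int u(y)\{z\psi_G(y-x)-F(y)\}dy$$
and $u$ ranges over a countable subset of the unit ball of $L_q$. (For
$\|\cdot\|_*$, each $u$ is supported in a unit cube.) We have
$\|g_u\|_\infty\le2B_G\|\psi\|_p$ and
$P|g_u|\le2\|\psi\|_1\|f\|_p$. Moreover
$E\sup_u|\nu_ng_u|\le E\|\psi_G*\nu_n\|_p\le C_f$, by Lemma 2 for the
$L_p$ norm. So Lemma 3 applies, and \eqref{path} yields
$$\|\psi\|_1e_n(H)\ge\tfrac12[Z_G]-|Z_G-[Z_G]|
\ge(c-\eta)s_n(G)-O_P(n^{-1/2}).$$
Take $\eta=c/2$.
\end{proof}

For the norm $\|\cdot\|_*$, Lemmas 1, 2 and 4 and the bound
$V(G)\ge M^{-d}$ show that, for all $K$, $f$ and $1\le p\le\infty$,
\begin{equation}\label{WL}
\liminf_nn\Phi_p(n,f,K)>0.
\end{equation}

\begin{proof}[Proof of Theorem 2]
i)$\Rightarrow$ii). The density $f$ is bounded, and $hI\in\mathcal Z$
for small $h>0$. In view of \eqref{WL}, it suffices to prove that, for
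every compact set $\mathcal K$ of invertible matrices,
\begin{equation}\label{suff}
\sup_n\sup_{H\in\mathcal K}\sqrt n\,[\|K_H*\nu_n\|_p]<\infty.
\end{equation}
For $2\le p<\infty$, \eqref{up} bounds the expression by $C\|K_H\|_p$.
For $p=\infty$, Fourier inversion and
$E|\varphi_n(t)-\varphi_f(t)|^2\le1/n$ bound it by
$V(H)\|\varphi_K\|_1$. For $p<2$, Lemma 2 bounds it by
$C|K|_p\sqrt{V(H)}\|\bar f_H^{1/2}\|_p$, and
$\bar f_H(x)\le f^\sharp(x)=\sup_{|y|\le b}f(x+y)$ for some $b$
depending on $\mathcal K$. By the Plancherel--P\'olya--Peetre maximal
inequality (Triebel, 1983, Section 1.4.1), a band-limited $f\in L_r$,
$0<r<\infty$, has $f^\sharp\in L_r$. Taking $r=p/2$ proves
\eqref{suff}.

ii)$\Rightarrow$iii). This follows from $E\Lambda_p\le\Phi_p$.

iii)$\Rightarrow$i). There are $y,\kappa>0$ such that
$\Pr(n\Lambda_p<y^2)\ge2\kappa$ for infinitely many $n$. On this event
some $H$ has $\|f_{n,K,H}-f\|_*\le\|f_{n,K,H}-f\|_p<y/\sqrt n$. For
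large $n$, Lemma 1 gives $H\in\mathcal H_n$. Lemmas 2 and 4, for
$\|\cdot\|_*$, then give $\sqrt{V(H)}\le C_fy+O_P(1)$. Hence there is
$v$ such that, with the compact set
$\mathcal K=\{\|H\|\le M,\ V(H)\le v\}$, the event
$$\Omega_n=\{\|f_{n,K,H}-f\|_p\le y/\sqrt n
\text{ for some }H\in\mathcal K\}$$
has probability at least $\kappa$ for infinitely many $n$.

With positive probability, $\Omega_n$ occurs infinitely often and
$P_n\to P$ weakly. Fix such a sample path, and a subsequence along
which the corresponding matrices $H_n$ converge to some
$H\in\mathcal K$. Since $\|K_{H_n}-K_H\|_1\to0$, every continuous $u$
with compact support satisfies
$$\int uf=\lim\int uf_{n,K,H_n}=\int u\,(K_H*f).$$
Thus $\varphi_K(H^Tt)\varphi_f(t)=\varphi_f(t)$ for all $t$. As
$\varphi_f\ne0$ near $0$, $K$ is a superkernel. As $\varphi_K$ vanishes
at infinity, $f$ is band-limited.

In particular $f\in L_p$, so for $p<2$ we may apply Lemma 4 on
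$\Omega_n$ with the $L_p$ norm. It shows that the minimum of
$\sqrt n\,s_n(G)$ over the finite set
$\{G\in\mathcal N:V(G)\le2v\}$ is bounded along a subsequence. By
Lemma 2 ii), $\int f^{p/2}<\infty$.

The last two implications did not use $(A_p)$. Finally, let $p<\infty$
and suppose that ii) holds for an arbitrary kernel. Then i) holds, so
$f$ is bounded and continuous. Choose deterministic $H_n$ with
$[\|f_{n,K,H_n}-f\|_p]=O(n^{-1/2})$. By Lemmas 1, 2 and 4 they stay in
a compact set, so along a subsequence they converge to an invertible
$H$. By Jensen's inequality the bias is $O(n^{-1/2})$ in $L_p$, and
hence so is $[\|K_{H_n}*\nu_n\|_p]$. Now \eqref{low} shows that
$E\|((K_{H_n})^2*P_n)^{1/2}\|_p$ is bounded. This forces $K\in L_p$,
which is $(A_p)$ for $p\ge2$.

For $p<2$, let $W=\min(K^2,j)$, which is bounded and integrable. For
each $x$, $W_{H_n}*P_n(x)\to W_H*f(x)$ in probability, since the means
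converge and the variances are $O(1/n)$. Minkowski's inequality and
Fatou's lemma, followed by $j\to\infty$, give
$\int((K^2)_H*f)^{p/2}<\infty$. Since $f$ is bounded away from $0$ on
some ball, $\int(\int_{x+\mathcal B}K^2)^{p/2}dx<\infty$ for some ball
$\mathcal B$. Covering $[-1,1]^d$ by finitely many translates of
$\mathcal B$ yields $(A_p)$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
We use the $L_p$ norm. The law of large numbers in $L_p$ for a fixed
bandwidth $h$, followed by $h\to0$, shows that $\Phi_p\to0$. By Lemma 1
it is then enough to prove
$\Phi_p^{1/2}\le Ce_n(H)+O_P(n^{-1/2})$ uniformly in
$H=GA\in\mathcal H_n$. Let $\beta=K_H*f-f$. Under either hypothesis on
$K$ we have $|K_A|_p\le C$, so Lemma 2 iii) gives
$\Phi_p^{1/2}\le\|\beta\|_p+Cs_n(G)$. By Lemma 4, it remains to show
that
\begin{equation}\label{bias}
\|\beta\|_p\le Ce_n(H)+Cs_n(G)+O_P(n^{-1/2}).
\end{equation}

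Choose $\mu>0$, and then $\delta$, so small that
$\|K_A-K_A*w_{2\mu}\|_1\le1/2$ for $\|A-I\|\le\delta$. Put
$\rho=w_\mu$ and $\tau=f-\rho_G*f$. Since $(w_{2\mu})_G*\tau=0$,
$$\|K_H*\tau\|_p\le\tfrac12\|\tau\|_p,\qquad
\beta-\rho_G*\beta=K_H*\tau-\tau.$$
Take $u$ with $\|u\|_q\le1$ and $\int u\tau=\|\tau\|_p$, and let
$u'=u-\rho_G*u$. This function does not depend on $A$, and it satisfies
$\|u'\|_q\le C$ and $\int u'\beta\le-\|\tau\|_p/2$. Define
$$g_A(x)=\int u'(y)K_{GA}(y-x)dy,$$
$$Z_G'=\|\rho_G*\nu_n\|_p,\qquad
Z_G''=\sup_{\|A-I\|\le\delta}|\nu_ng_A|.$$
As $\beta=(f_{n,K,H}-f)-K_H*\nu_n$, we get
$\|\rho_G*\beta\|_p\le C(e_n(H)+Z_G')$ and
$\|\tau\|_p\le C(e_n(H)+Z_G'')$. Therefore
\begin{equation}\label{bias2}
\|\beta\|_p\le\|\rho_G*\beta\|_p+\tfrac32\|\tau\|_p
\le C(e_n(H)+Z_G'+Z_G'').
\end{equation}

By Lemma 2, $EZ_G'\le Cs_n(G)$. If $p=2$, write
$\nu_ng_A=\int K_{GA}(y)\,\nu_n(u'(y+\cdot))\,dy$. The Cauchy--Schwarz
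inequality gives
$$EZ_G''\le\sup_A\|K_{GA}\|_2\,\|u'\|_2/\sqrt n\le Cs_n(G).$$
If $K$ is regular, then $\|K_A-K_{A'}\|_p\le C\|A-A'\|^{a/p}$. Since
$P|g_A|\le C\|f\|_p$, both $\|g_A-g_{A'}\|_\infty$ and
$P(g_A-g_{A'})^2$ are at most $C_fB_G\|A-A'\|^{a/p}$. Likewise
$\|g_A\|_\infty$ and $Pg_A^2$ are at most $C_fB_G$. For $J$ functions
with $|g|\le b$ and $Pg^2\le\sigma^2$, Bernstein's inequality gives
$$E\max|\nu_ng|\le C\{\sigma\sqrt{\log(2J)/n}+b\log(2J)/n\}.$$
Chaining along $2^{-k}$-nets of $\{\|A-I\|\le\delta\}$, which have at
most $C2^{kd^2}$ points, we obtain
$$EZ_G''\le C_f\sum_{k\ge1}k2^{-ka/(2p)}
\Big(\sqrt{\frac{B_G}n}+\frac{B_G}n\Big)
\le C_f\sqrt{\frac{B_G}n}\le s_n(G)+\frac{C_f}{\sqrt n}.$$
The last step uses Lemma 2 i) and $B_G/V(G)=V(G)^{-1/p}$.

In both cases $Z_G''$ satisfies \eqref{tame}, with the functions
$\pm(g_A-Pg_A)$ and $A$ in a countable dense set. So does $Z_G'$, by
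duality as in Lemma 4. Lemma 3 gives
$Z_G'+Z_G''\le Cs_n(G)+O_P(n^{-1/2})$, and \eqref{bias} follows from
\eqref{bias2}. For the last assertion of the theorem, note that when i)
fails, Theorem 2 gives $n\Phi_p\ge nE\Lambda_p\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem 4]
For deterministic $H$,
\begin{equation}\label{mise}
E\|f_{n,K,H}-f\|_2^2=R(K_H*f-f)+\frac{R(K)V(H)-R(K_H*f)}n,
\end{equation}
and $R(K_H*f)\le\|K\|_1^2R(f)$. Taking $H\in\mathcal Z$ gives
$n\Phi_2\le\alpha(f,K)$. Conversely, suppose that $n$ times
\eqref{mise}, evaluated at matrices $H_n$, has a finite limit along a
subsequence. Then $V(H_n)$ is bounded, and so is $\|H_n\|$ by Lemma 1.
Any limit point $H$ lies in $\mathcal Z$, and the limit is at least
$R(K)V(H)-R(f)\ge\alpha(f,K)$. Together with \eqref{WL}, this proves
i).

The first term of \eqref{mise} equals
$(2\pi)^{-d}\int|1-\varphi_K(H^Tt)|^2|\varphi_f(t)|^2dt$. Choose $b>0$
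with $|\varphi_f|\ge1/2$ on $\{|t|\le b\}$. Using $bH$ in the
definition of $\Psi$ gives $\Psi\le C_f(\Phi_2+1/n)$, and \eqref{WL}
gives the lower bound in ii). If $\varphi_f$ vanishes for $|t|>b'$,
using $H/b'$ in \eqref{mise} gives $\Phi_2\le C_f\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem 5]
Constants may now depend on $U$ and $\lambda$. The matrix $(c/m)I$ is
always feasible, so $V(\widehat H_n)\le Cm^d$ and the loss is bounded
by a polynomial in $n$. Let $\Omega$ be the event that
$|\varphi_m-\varphi_f|\le m^{-1/4}$ at all points of the grid defining
$\widehat\Sigma$. By Hoeffding's inequality,
$\Pr(\Omega^c)\le Cm^{2d}e^{-\sqrt m/4}$. Thus $\Omega^c$ contributes
$o(1/n)$ to the risk.

Let $\Sigma$ be the support of $\varphi_f$. On $\Omega$ we have
$\widehat\Sigma\subset\Sigma$, and $\widehat\Sigma$ contains every grid
point where $|\varphi_f|>2m^{-1/4}$. Since $\Sigma$ is the compact
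closure of the open set $\{\varphi_f\ne0\}$, there are deterministic
$\varepsilon_m\to0$ such that, on $\Omega$ and for large $m$, every
point of $\Sigma$ is within $\varepsilon_m$ of $\widehat\Sigma$. As
$\Sigma$ contains a ball $\{|t|\le b\}$, we get
$b\|\widetilde H\|\le\max_{t\in U}|t|+\varepsilon_m\|\widetilde H\|$,
so $\|\widetilde H\|\le C_f$. For large $m$ it follows that
$$\widehat H_n^T\Sigma\subset\lambda U+\{|t|\le C_f\varepsilon_m\}
\subset\lambda U+(1-\lambda)U=U,$$
and so $\widehat H_n\in\mathcal Z$. Also, any fixed $H$ with
$H^T\Sigma\subset U$ is feasible for large $m$, so
$V(\widehat H_n)\le\lambda^{-d}V(H)$. Hence, on $\Omega$, the selector
lies in a fixed compact subset of $\mathcal Z$.

On $\Omega$, the first $m$ observations contribute
$O(m/n)=o(n^{-1/2})$ to the $L_p$ norm of the error. The others are
independent of $\widehat H_n$ and $\Omega$. Conditioning on
$X_1,\dots,X_m$ and using \eqref{suff} proves the first claim.

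If $U=\{\varphi_K=1\}$, then $\mathcal Z=\{H:H^T\Sigma\subset U\}$. Let
$V_0=\inf_{\mathcal Z}V$. By \eqref{mise}, the upper limit of $n$ times
the $L_2$ risk is at most
$$\lambda^{-d}R(K)V_0-R(f)=\alpha(f,K)+(\lambda^{-d}-1)R(K)V_0.$$
Finally $(2\pi)^dR(f)\le|\Sigma|\le|U|V_0$, so
$\alpha(f,K)\ge\{R(K)-(2\pi)^{-d}|U|\}V_0$. The factor in braces is
positive because $\varphi_K$ is continuous.
\end{proof}

\begin{proof}[Proof of Theorem 6]
Note that $0\le\varphi_K\le1$, and that $\varphi_K(t)<1$ for
$|t|>S_K$.

i) The densities with $D_f\le1$ form a complete metric space
$\mathcal F$ under the $L_1$ distance. In $\mathcal F$, convergence in
$L_1$ implies uniform and $L_2$ convergence, so each $r_n$ is lower
semicontinuous by Fatou's lemma. Suppose that $\limsup_nr_n<\infty$
throughout $\mathcal F$. By Baire's theorem there are an integer $j$
and a nonempty open set $O\subset\mathcal F$ such that $r_n\le j$ on
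$O$ for all $n\ge j$.

After a slight dilation we find $f\in O$ with $D_f<1$. Put
$\theta=1-D_f$ and let $g\in\mathcal F$ be the density proportional to
$f(x)(1+\cos\theta x)$. On $J=(D_f,1)$, $\varphi_g$ is a positive
multiple of $\varphi_f(\cdot-\theta)$, so it does not vanish
identically there. With $h_*=S_K/D_f$, it follows that
$$\kappa=\|(\varphi_K(h_*\,\cdot)-1)\varphi_g\|_{L_2(J)}>0.$$
Fix $b>0$. The densities $g_n=f+bn^{-1/2}(g-f)$ lie in $O$ for large
$n$. Since $g/f$ is bounded, so is the sequence $(\int g_n^2/f)^n$. By
the Cauchy--Schwarz inequality, $\widehat h_n\to h_*$ in probability
also when the sample is drawn from $g_n$. On $J$, the Fourier transform
of $\sqrt n(f_{n,K,\widehat h_n}-g_n)$ is
$$b\{\varphi_K(\widehat h_nt)-1\}\varphi_g(t)+
\varphi_K(\widehat h_nt)\sqrt n\{\varphi_n(t)-\varphi_{g_n}(t)\}.$$
The squared $L_2(J)$ norm of the second term has mean at most $1$.
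Hence $\sqrt{2\pi j}\ge\liminf_n\sqrt{2\pi r_n(g_n)}\ge b\kappa-1$,
which is false for large $b$.

ii) Let $f$ be band-limited and $h_*=S_K/D_f$, so that
$\alpha(f,K)=R(K)/h_*-R(f)$. By i), it suffices to show that
$\limsup_nr_n(f)\le\alpha(f,K)$ implies $\widehat h_n\to h_*$ in
probability. Fix $0<h_-<h_*<h_+$ and let $J=(S_K/h_+,D_f)$. If
$\widehat h_n>h_+$, the Fourier transform of the error has $L_2(J)$
norm at least
$$\|(1-\varphi_K(h_+\,\cdot))\varphi_f\|_{L_2(J)}
-\|\varphi_n-\varphi_f\|_{L_2(J)}.$$
The first term is a positive constant and the second is $o_P(1)$.
Since the risk tends to $0$, $\Pr(\widehat h_n>h_+)\to0$.

Put $\zeta_n=\sqrt n(\varphi_n-\varphi_f)$ and
$v(t)=\varphi_K(h_-t)^2-\varphi_K(h_*t)^2$. Then $v\ge0$, $v$ vanishes
on $[-D_f,D_f]$, and $0<\int v<\infty$. Define
$$Y_n=\int_{|t|\notin J}\varphi_K(h_+t)^2|\zeta_n(t)|^2dt,\qquad
Y_n'=\int v|\zeta_n|^2.$$
For $h\le h_+$ and $|t|\notin J$ we have
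$(\varphi_K(ht)-1)\varphi_f(t)=0$. By monotonicity, therefore,
$$2\pi r_n(f)\ge E\big(Y_nI_{\{\widehat h_n\le h_+\}}\big)+
E\big(Y_n'I_{\{\widehat h_n\le h_-\}}\big).$$
The fourth moments of $\zeta_n(t)$ are uniformly bounded, so $Y_n$ is
uniformly integrable. The first term thus tends to
$\int_{|t|\notin J}\varphi_K(h_+t)^2(1-|\varphi_f(t)|^2)dt$, which in
turn tends to $2\pi\alpha(f,K)$ as $h_+\downarrow h_*$. The second
term, which does not involve $h_+$, must then tend to $0$.

Now $Y_n'\ge(\sqrt n\,\nu_n\varphi_v)^2/\int v$. The function
$\varphi_v$ is real, bounded, continuous and nonconstant, and $f>0$
almost everywhere because $f$ is analytic. So
$\sqrt n\,\nu_n\varphi_v$ has a nondegenerate normal limit, and $Y_n'$
is bounded away from $0$ in probability. We conclude that
$\Pr(\widehat h_n\le h_-)\to0$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
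\item Chac\'on, J. E., Montanero, J. and Nogales, A. G. (2007). A note
on kernel density estimation at a parametric rate. {\it J. Nonparametr.
Stat.} 19, 13--21. arXiv:1111.4542.
\item Chac\'on, J. E., Montanero, J., Nogales, A. G. and P\'erez, P.
(2007). On the existence and limit behavior of the optimal bandwidth
for kernel density estimation. {\it Statist. Sinica} 17, 289--300.
\item Chiu, S.-T. (1991). Bandwidth selection for kernel density
estimation. {\it Ann. Statist.} 19, 1883--1905.
\item Davis, K. B. (1977). Mean integrated square error properties of
density estimates. {\it Ann. Statist.} 5, 530--535.
\item Devroye, L. (1988). Asymptotic performance bounds for the kernel
estimate. {\it Ann. Statist.} 16, 1162--1179.
\item Devroye, L. (1992). A note on the usefulness of superkernels in
density estimation. {\it Ann. Statist.} 20, 2037--2056.
\item Devroye, L. and Gy\"orfi, L. (1985). {\it Nonparametric Density
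Estimation: The $L_1$ View.} Wiley.
\item Efromovich, S. (2008). Adaptive estimation of and oracle
inequalities for probability densities and characteristic functions.
{\it Ann. Statist.} 36, 1127--1155.
\item Ibragimov, I. A. and Khasminskii, R. Z. (1982). On a density
estimation within a class of entire functions. {\it Teor. Veroyatnost.
i Primenen.} 27, 514--524.
\item Ledoux, M. and Talagrand, M. (1991). {\it Probability in Banach
Spaces.} Springer.
\item Marron, J. S. and H\"ardle, W. (1986). Random approximations to
some measures of accuracy in nonparametric curve estimation. {\it J.
Multivariate Anal.} 20, 91--113.
\item Politis, D. N. (2003). Adaptive bandwidth choice. {\it J.
Nonparametr. Stat.} 15, 517--533.
\item Politis, D. N. and Romano, J. P. (1999). Multivariate density
estimation with general flat-top kernels of infinite order. {\it J.
Multivariate Anal.} 68, 1--25.
\item Stone, C. J. (1984). An asymptotically optimal window selection
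rule for kernel density estimates. {\it Ann. Statist.} 12, 1285--1297.
\item Talagrand, M. (1996). New concentration inequalities in product
spaces. {\it Invent. Math.} 126, 505--563.
\item Triebel, H. (1983). {\it Theory of Function Spaces.}
Birkh\"auser.
\item Watson, G. S. and Leadbetter, M. R. (1963). On the estimation of
the probability density, I. {\it Ann. Math. Statist.} 34, 480--491.
\item Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A
conflict between model identification and regression estimation. {\it
Biometrika} 92, 937--950.
\end{list}}

\end{document}
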